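\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\YY}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathsf K}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
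\numberwithin{equation}{section}

\begin{document}
\title{\sffamily No finite number of minimizations determines the
cycles\\ of periodic projections onto three or more sets,\\
even in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Baillon, Combettes, and Cominetti proved that no single functional has
the cycles of periodic projections onto $m\geq 3$ convex sets as its
minimizers. We allow $k$ successive minimizations over the product of
the sets. The functionals need no regularity, and each is chosen
deterministically from the minimizers already found. In every
dimension $d\geq 2$, no value of $k$ suffices to determine the cycles
of all families of sets. Moreover, for compact convex subsets of the
unit ball, the worst-case number of minimizations needed to find the
differences between consecutive points of a cycle to a small accuracy
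$\varepsilon$ is $\min\{m,d\}\log(1/\varepsilon)$, up to absolute
constants. Convex quadratic functionals achieve this order.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, of finite or infinite dimension
$d$, whose scalar product and norm are written $\scal{\cdot}{\cdot}$
and $\|\cdot\|$. The space $\HH^m$ carries the product Hilbert
structure and, unless stated otherwise, the indices of its components
are read modulo $m$. Let $C_1,\ldots,C_m$ be nonempty closed convex
subsets of $\HH$ with projectors $P_1,\ldots,P_m$, and put
$C=C_1\times\cdots\times C_m$. The method of periodic projections
applies $P_m,\ldots,P_1$ over and over. When one of the sets is
bounded, its successive sweeps converge weakly \cite{GPR} to a
\emph{cycle}, that is, to a point $y\in\HH^m$ such that
\begin{equation}
(\forall j\in\{1,\ldots,m\})\quad y_j=P_jy_{j+1}.
\end{equation}
For $m=2$, it has been known since 1959 that the cycles are the
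minimizers of $\|y_1-y_2\|$ over $C$ \cite{CG}. For $m\geq 3$ and
$d\geq 2$, Baillon, Combettes, and Cominetti \cite{BCC} showed that no
function $\Phi\colon\HH^m\to\RR$ independent of the sets can play this
role. Later work has gone around the obstruction in several ways.
Under-relaxed projections lead to least-squares solutions under
additional assumptions \cite{BCC2}, though not in general \cite{CRW}.
Cycles can be replaced by other tuples, which do minimize a functional
\cite{CR}. They can also be described by a monotone inclusion that
involves the support functions of the sets \cite{ABRW}.

The theorem of \cite{BCC} concerns one minimization, and it leaves
room for a variational description in several stages. Set
\begin{equation}
L\colon\HH^m\to\HH^m\colon x\mapsto(x_j-x_{j+1})_{1\leq j\leq m}.
\end{equation}
All the cycles $y$ have the same \emph{gap vector} $g(C)=Ly$, and
every $x\in C$ with $Lx=g(C)$ is a cycle \cite{ABRW,BBL}. Hence, if a
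few preliminary minimizations over $C$ revealed $g(C)$, the cycles
would be the solutions of one last problem, with objective
$\|Lx-g(C)\|^2$. The next definition covers all such procedures.

\begin{definition}
\label{d:1}
A \emph{family} is a product of $m$ nonempty compact convex subsets of
the closed unit ball of $\HH$. A \emph{criterion} is a map from
$\HH^m$ to a totally ordered set which attains its minimum on every
family. A \emph{$k$-step scheme} assigns a criterion $\Phi_l$ to every
list $(x^1,\ldots,x^{l-1})$ of points of $\HH^m$, for $1\leq l\leq k$,
and an estimate $\widehat g\in\HH^m$ to every list
$(x^1,\ldots,x^k)$. A \emph{run} of the scheme on a family $C$ is a
list in which each $x^l$ solves
\begin{equation}
\underset{x_1\in C_1,\ldots,\,x_m\in C_m}{\mathrm{minimize}}\;\;
\Phi_l(x_1,\ldots,x_m).
\end{equation}
The \emph{error} of the scheme is the supremum of
$\|\widehat g-g(C)\|$ over all families and all runs of length $k$.
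The infimum of the errors of all $k$-step schemes is denoted by
$e_k=e_k(m,\HH)$.
\end{definition}

Every lower semicontinuous function is a criterion, and so is every
finite lexicographic combination of continuous functions. One step can
therefore compute a whole sweep of projections, a least-squares
solution, or a global solution of a nonconvex problem. The essential
restriction is that the criteria depend on the sets only through the
earlier minimizers. Some restriction of this kind is needed to exclude
$\sum_j\|x_j-P_jx_{j+1}\|^2$. If $m=2$, then $e_1=0$. If $d=1$, then
$e_2=0$, because the minimizers of $\pm\sum_jx_j$ are the endpoints of
the intervals.

\begin{question}
\label{q:1}
Suppose that $m\geq 3$ and $d\geq 2$. Is $e_k=0$ for some $k$? If not,
how fast does $e_k$ decrease?
\end{question}

We show that $e_k$ never vanishes and that, for some absolute
constants $c_1,c_2>0$,
\begin{equation}
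\label{e:main}
(\forall k\geq 1)\quad
\frac{c_1}{\nu}\exp\Big(-\frac{c_2k}{\nu}\Big)\leq e_k\leq
7\sqrt{\nu}\,\exp\Big(-\frac{k}{5\nu}\Big),
\quad\text{where}\quad\nu=\min\{m,d\}.
\end{equation}
A functional that characterized the cycles would give $e_1=0$, so the
case $k=1$ contains \cite[Theorem~2.3]{BCC}. Since $\|L\|\leq 2$, the
lower bound also applies, up to a factor $2$, to the distance from an
estimated cycle to the set of cycles.

Lower bounds of a similar form are classical for weaker oracles.
Convex minimization in $\RR^d$ requires on the order of
$d\log(1/\varepsilon)$ local evaluations \cite{NY}, but one global
minimization solves that problem. For linear operator equations and
saddle point problems, the bounds of \cite{Nem,ZHZ} count
matrix-vector products, gradients, or proximal steps, in a dimension
that grows with their number. We borrow from this literature the
principle of building the instance while the method runs. Here,
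however, the dimension is fixed, and the instance must withstand the
global minimization of arbitrary functionals.

Section~\ref{sec:2} answers the first part of Question~\ref{q:1} by a
construction in the plane. Section~\ref{sec:3} proves the lower bound
in \eqref{e:main}. In Section~\ref{sec:4}, the upper bound is derived
from two known algorithmic ideas.

\section{A negative answer to Question~\ref{q:1}}
\label{sec:2}

For $y\in\HH^m$, set
\begin{equation}
\label{e:K}
\KK(y)=\menge{x\in\HH^m}{(\forall j\in\{1,\ldots,m\})\;\;
\scal{x_j-y_j}{y_j-y_{j+1}}\geq 0}.
\end{equation}
This is a product of closed convex sets, and it contains $y$. By the
usual characterization of projections,
\begin{equation}
\label{e:cyc}
y\text{ is a cycle of }C\quad\Leftrightarrow\quad
y\in C\subset\KK(y).
\end{equation}
Both of our lower bounds rest on the following lemma, in which $Y$
should be viewed as a set of tuples that can still turn out to be a
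cycle. Its hypothesis is purely geometric.

\begin{lemma}
\label{l:1}
Let $D$ be a family and let $\YY_0,\ldots,\YY_k$ be collections of
nonempty subsets of $D$, with $\YY_0\neq\varnothing$. Suppose that,
for every $l<k$ and every $Y\in\YY_l$, there is a nonempty finite set
$F\subset Y$ with the following property: for every
$x\in D\cap\bigcup_{a\in F}\KK(a)$, there exist $a\in F$ and
$Z\in\YY_{l+1}$ such that
\begin{equation}
\label{e:step}
x\in\KK(a)\quad\text{and}\quad
Z\subset\menge{y\in Y\cap\KK(a)}{x\in\KK(y)}.
\end{equation}
Then $e_k\geq\frac12\inf_{Y\in\YY_k}\diam L(Y)$.
\end{lemma}

\begin{proof}
Fix a scheme. By induction on $l$, we construct a family $C$, a set
$Y\in\YY_l$ with $Y\subset C\subset D$, and a run $(x^1,\ldots,x^l)$
on $C$ whose points belong to $\KK(y)$ for every $y\in Y$. For $l=0$,
take $C=D$ and any $Y\in\YY_0$.

Suppose that this has been done for some $l<k$, and let $\Phi$ be the
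next criterion. For $a\in F$, the set $C\cap\KK(a)$ contains $a$, and
it is therefore a family. As $F$ is finite, $\Phi$ has a minimizer $x$
over the union of these families. Take $a$ and $Z$ as in
\eqref{e:step}, and set $C'=C\cap\KK(a)$. Then $C'$ contains $Z$ and
$x$. It also contains $x^1,\ldots,x^l$, because $a\in Y$. A minimizer
over a set remains a minimizer over any subset that contains it, so
$(x^1,\ldots,x^l,x)$ is a run on $C'$. Its points belong to $\KK(y)$
for every $y\in Z$, which completes the induction.

Now let $l=k$. For every $y\in Y$, the list $(x^1,\ldots,x^k)$ is a
run on the family $C\cap\KK(y)$, whose gap vector is $Ly$ by
\eqref{e:cyc}. The estimate is the same for all these families, and
the error is thus at least $\frac12\diam L(Y)$.
\end{proof}

We shall apply Lemma~\ref{l:1} to triangles that are nearly
equilateral. After magnification, the inequalities in \eqref{e:K}
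approach a limit, which we study first. Indices $j$ are now read
modulo $3$. Points of $\RR^6$ are written $a=(s,h)$ with
$s,h\in\RR^3$, and $Q=[-1,1]^6$. In order to handle points far from
$Q$, we use the compact set
\[
\Omega=\menge{(\xi_j,\eta_j,\lambda_j)_{1\leq j\leq 3}}
{(\forall j)\;\;\xi_j^2+\eta_j^2+\lambda_j^2=1,\;\lambda_j\geq 0},
\]
and we denote by $[a]\in\Omega$ the point obtained by normalizing the
three vectors $(s_j,h_j,1)$. For $X\in\Omega$, define
\begin{equation}
\label{e:model}
\Gamma_j(X,a)=\eta_j-\lambda_jh_j+(\xi_j-\lambda_js_j)(Ms)_j,
\quad\text{where}\quad(Ms)_j=s_j+\tfrac12s_{j+1}.
\end{equation}
Inequalities for $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$ are understood
componentwise. Note that $\Gamma([a],a)=0$.

\begin{lemma}
\label{l:2}
There exist points $a^r\in\operatorname{int}Q$ and finite sets
$B_r\subset\operatorname{int}Q$, indexed by $r\in\ZZ/12\ZZ$, such that
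$\Gamma([b],a^r)>0$ for every $b\in B_r$ and such that, for every $r$
and every $X\in\Omega$, at least one of the following holds.
\begin{enumerate}
\item $\Gamma_j(X,a^r)<0$ for some $j$.
\item $\Gamma(X,b)>0$ for some $b\in B_r$.
\item $\Gamma(X,a^{r-1})>0$, and $\Gamma(X,b)>0$ for some
$b\in B_{r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct points $a^r=(s^r,h^r)$ such that
\begin{equation}
\label{e:chain}
(\forall r\in\ZZ/12\ZZ)\quad\Gamma([a^{r+1}],a^r)>0.
\end{equation}
Set $s_j^r=\cos(\pi r/6+2\pi j/3)$ and
$t_j^r=(s_j^{r+1}-s_j^r)(Ms^r)_j$. For every $j$, the average of
$t_j^r$ over $r$ is
\[
\bar t=\frac12\Big(\cos\frac\pi6-1\Big)
+\frac14\Big(\cos\frac\pi2-\cos\frac{2\pi}3\Big)
=\frac{2\sqrt3-3}{8}>0.
\]
Hence there are numbers $h_j^r$, periodic in $r$, such that
$h_j^{r+1}-h_j^r+t_j^r=\bar t$, and \eqref{e:chain} follows. The
substitution $(s,h)\mapsto(\gamma s,\gamma^2h)$ preserves
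\eqref{e:chain} and, for small $\gamma>0$, brings all the points into
$\operatorname{int}Q$.

Next, let $a=(s,h)\in\operatorname{int}Q$ and let
$X\in\Omega\smallsetminus\{[a]\}$ satisfy $\Gamma(X,a)\geq 0$. We
claim that
\begin{equation}
\label{e:claim}
(\exists\,b\in\operatorname{int}Q)\quad\Gamma([b],a)>0
\quad\text{and}\quad\Gamma(X,b)>0.
\end{equation}
Set $u_j=\xi_j-\lambda_js_j$, and let $J$ be the set of indices $j$
such that $u_j\neq 0$ or $\Gamma_j(X,a)>0$. If $j\notin J$, then
$(\xi_j,\eta_j,\lambda_j)=\lambda_j(s_j,h_j,1)$ and $\lambda_j>0$.
Since $X\neq[a]$, it follows that $J\neq\varnothing$. The matrix
$M^{-1}$ is circulant with entries $8/9$, $-4/9$, and $2/9$, none of
which is zero. We can therefore choose $w\in\RR^3$, supported on $J$,
such that $u_jw_j>0$ whenever $u_j\neq 0$ and such that $M^{-1}w$ has
no zero component. For $j\notin J$, replace $w_j=0$ by a small number
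whose sign is opposite to that of $(M^{-1}w)_j$. After this change,
$v=M^{-1}w$ satisfies $v_jw_j<0$ for every $j\notin J$. For $t>0$, let
$b$ have the coordinates $s_j+tv_j$ and $h_j-tv_j(Ms)_j+t^3$. Then
$\Gamma_j([b],a)$ is a positive multiple of $t^3$, and
\[
\Gamma_j(X,b)=\Gamma_j(X,a)+tu_jw_j-t^2\lambda_jv_jw_j-t^3\lambda_j.
\]
For every $j$, the first nonzero coefficient of this polynomial in $t$
is positive. Taking $t$ small gives \eqref{e:claim}.

Let $B_r$ provisionally be the set of all $b\in\operatorname{int}Q$
with $\Gamma([b],a^r)>0$. If $X\neq[a^r]$, then \eqref{e:claim} shows
that (i) or (ii) holds. If $X=[a^r]$, then $\Gamma(X,a^{r-1})>0$ by
\eqref{e:chain}. In particular $X\neq[a^{r-1}]$, and \eqref{e:claim}
yields (iii). For fixed $b$, all these conditions are open in $X$.
Since $\Omega$ is compact, finitely many points $b$ suffice.
\end{proof}

A closed chain such as \eqref{e:chain} is the kind of obstruction used
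in \cite{BCC}, and it is familiar in revealed preference theory
\cite{Hou}. What makes repetition possible is \eqref{e:claim}, which
leaves an open set of candidates whatever minimizer is returned.

\begin{theorem}
\label{t:plane}
There are absolute constants
$\varepsilon_0,\vartheta\in\left]0,1\right[$ such that, if $m\geq 3$
and $d\geq 2$, then $e_k\geq\varepsilon_0\vartheta^k/2$ for every
$k\geq 1$.
\end{theorem}

\begin{proof}
Identify a plane of $\HH$ with $\CC$, and let $D$ be the product of
$m$ copies of its closed unit disc. We identify a triangle $y\in\CC^3$
with $(y_1,y_2,y_3,y_1,\ldots,y_1)\in\CC^m$. The conditions with
$j>3$ in \eqref{e:K} are then void, so only the first three components
of a point $x\in D$ matter.

Set $y_j^0=\frac12\exp(2\pi\ii j/3)$. For $y$ near $y^0$, put
$p_j=y_j-y_{j+1}$ and $q_j=p_{j+1}/p_j$. For $\varepsilon>0$, define
an affine bijection $\Psi=\Psi_{y,\varepsilon}\colon\RR^6\to\CC^3$ by
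\[
\Psi(s,h)_j=y_j+(\varepsilon^2h_j+\ii\varepsilon s_j)p_j.
\]
For $a=(s,h)$, we have
$\Psi(a)_j-\Psi(a)_{j+1}=(\alpha_j+\ii\varepsilon\beta_j)p_j$, where
\begin{align*}
\alpha_j&=1+\varepsilon s_{j+1}\im q_j
+\varepsilon^2(h_j-h_{j+1}\re q_j),\\
\beta_j&=s_j-s_{j+1}\re q_j-\varepsilon h_{j+1}\im q_j.
\end{align*}
Consequently, if $x\in\CC^3$ and $X=[\Psi^{-1}x]$, then
$\scal{x_j-\Psi(a)_j}{\Psi(a)_j-\Psi(a)_{j+1}}$ is a positive multiple
of
\[
\Gamma_j^{y,\varepsilon}(X,a)
=(\eta_j-\lambda_jh_j)\alpha_j+(\xi_j-\lambda_js_j)\beta_j.
\]
At $y^0$ we have $\re q_j=-1/2$. Hence
$\Gamma^{y,\varepsilon}\to\Gamma$ uniformly on $\Omega\times Q$ as
$(y,\varepsilon)\to(y^0,0)$. By compactness, the strict inequalities
in Lemma~\ref{l:2} can be met with a margin independent of $X$. There
is therefore $\delta\in\left]0,1\right[$ such that, whenever
$\|y-y^0\|\leq\delta$ in $\CC^3$ and $0<\varepsilon\leq\delta$, the
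conclusions of that lemma hold for $\Gamma^{y,\varepsilon}$, each
inequality that involves $b$ being valid on the whole cube
$b+\delta Q$. Decreasing $\delta$, we also ensure that these cubes lie
in $Q$, that $|p_1|\geq 1/2$, and that $|\alpha_j|\leq 2$ and
$|\beta_j|\leq 2$ for $a\in Q$.

Fix such $y$ and $\varepsilon$, and set $Y=\Psi(Q)$ and
$F=\menge{\Psi(a^r)}{r\in\ZZ/12\ZZ}$. If $x\in\KK(\Psi(a^r))$,
alternative (i) is excluded. Replacing $r$ by $r-1$ in case (iii), we
obtain an index $r$ and a point $b\in B_r$ such that
\begin{equation}
\label{e:cube}
x\in\KK(\Psi(a^r))\quad\text{and}\quad
\Psi(b+\delta Q)\subset
\menge{z\in Y\cap\KK(\Psi(a^r))}{x\in\KK(z)}.
\end{equation}
Set $y'=\Psi(b)$ and $\vartheta=\delta/4$. With $\alpha_j$ and
$\beta_j$ evaluated at $b$, we have, for $(s,h)\in Q$,
\[
\Psi_{y',\vartheta\varepsilon}(s,h)_j-y_j'
=\Big(\varepsilon^2(\vartheta^2h_j\alpha_j-\vartheta s_j\beta_j)
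+\ii\varepsilon(\vartheta s_j\alpha_j
+\vartheta^2\varepsilon^2h_j\beta_j)\Big)p_j.
\]
The two inner parentheses have modulus at most $4\vartheta=\delta$.
Thus
\begin{equation}
\label{e:nest}
\Psi_{y',\vartheta\varepsilon}(Q)\subset\Psi(b+\delta Q).
\end{equation}

Choose $\varepsilon_0\in\left]0,\delta\right]$ so that the triangles
in $Y_0=\Psi_{y^0,\varepsilon_0}(Q)$ lie in $D$ and within distance
$\delta$ of $y^0$ in $\CC^3$. Let $\YY_l$ consist of the sets
$\Psi_{y,\vartheta^l\varepsilon_0}(Q)$, with $y\in Y_0$, that are
contained in $Y_0$. By \eqref{e:cube} and \eqref{e:nest},
Lemma~\ref{l:1} applies. Finally, varying $s_1$ alone shows that every
$Y\in\YY_k$ satisfies
$\diam L(Y)\geq 2\vartheta^k\varepsilon_0|p_1|
\geq\vartheta^k\varepsilon_0$.
\end{proof}

\section{Dependence on the number of sets and on the dimension}
\label{sec:3}

In Theorem~\ref{t:plane}, a step divides the diameter of the set of
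candidates by a constant. We now arrange that it divides only a
weighted volume by a constant, in a space whose dimension is
proportional to $\nu$. The set of candidates may become very thin in
some directions, and the weight serves to locate a place and a scale
at which it is thick in most of them. Obtaining covariance information
from a maximal Gaussian measure is an idea that also appears in
\cite{Bob}.

A convex body is a compact convex set with nonempty interior. A
density is isotropic if it has mean zero and identity covariance. We
use two classical facts.
\begin{itemize}
\item[(F1)] Conditioning a Gaussian measure on a convex body does not
increase the variance of any linear functional
\cite[Theorem~5.1]{BL}.
\item[(F2)] An isotropic log-concave density on $\RR^N$ is at least
$2^{-8N}$ on the ball of center $0$ and radius $1/9$
\cite[Theorem~5.14]{LV}. Its marginals are again isotropic and
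log-concave \cite[Section~5]{LV}.
\end{itemize}
The space $E=\CC^n$ is regarded as a Euclidean space of dimension
$2n$.

\begin{lemma}
\label{l:3}
There are absolute constants $\kappa,\sigma_0\in\left]0,1\right[$ with
the following property. Let $n\geq 16$, let $0<\sigma\leq\sigma_0/n$,
and let $\beta\in\CC$ satisfy $|\beta|=1$ and $\re\beta=-\sigma$. For
a convex body $W\subset E$, set
\begin{equation}
\label{e:V}
V(W)=\sup_{c\in E,\;\tau\in\RR,\;\ell>0}\;\ell^{-3n/2}\int_W
\exp\Big(-\frac{\|w-c\|^2}{2\ell^2}
-\frac{(\scal{\beta c}{w}-\tau)^2}{2\ell^4}\Big)\,dw.
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\diam W\geq\sqrt n\,\big((2\pi)^{-n}V(W)\big)^{2/n}$.
\item There is a set $F\subset W$ of four points such that, if $f$ is
a real linear functional on $E$ and $a$ maximizes $f$ over $F$, then
\begin{equation}
\label{e:W'}
W'=\menge{w\in W}{f(w)\geq f(a)\;\text{ and }\;
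\scal{\beta a}{w-a}\geq\sigma\|w-a\|^2}
\end{equation}
is a convex body and $V(W')\geq\kappa V(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression maximized in \eqref{e:V} is smooth, positive, and
bounded by both $(2\pi)^n\ell^{n/2}$ and
$\ell^{-3n/2}\operatorname{vol}W$. For $\ell$ in a compact subset of
$\left]0,+\infty\right[$, it tends uniformly to $0$ as
$\|c\|+|\tau|\to+\infty$. The supremum is therefore attained at some
$(c,\tau,\ell)$. Let $\PP$ be the probability measure on $W$ whose
density is proportional to the corresponding integrand, with
expectation $\EE$, mean $\bar w$, and covariance operator $\Sigma$.
Put $t(w)=\scal{\beta c}{w}-\tau$. By (F1),
\begin{equation}
\label{e:BL}
\Sigma\preccurlyeq\ell^2\operatorname{Id}\quad\text{and}\quad
\|\Sigma^{1/2}(\beta c)\|^2
\leq\frac{\|c\|^2}{\ell^{-2}+\ell^{-4}\|c\|^2}\leq\ell^4.
\end{equation}
The derivatives with respect to $\tau$, $c$, and $\ell$ vanish at the
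maximum, that is,
\[
\EE\,t=0,\qquad
\bar w-c=\ell^{-2}\,\overline\beta\;\EE(tw),\qquad
\frac{3n}{2}=\frac{\EE\|w-c\|^2}{\ell^2}+\frac{2\,\EE\,t^2}{\ell^4}.
\]
The first identity and \eqref{e:BL} give $\EE\,t^2\leq\ell^4$ and
$\|\EE(tw)\|=\|\Sigma(\beta c)\|\leq\ell^3$. The other two then yield
\begin{equation}
\label{e:trace}
\|\bar w-c\|\leq\ell\quad\text{and}\quad
\tr\Sigma\geq(3n/2-3)\ell^2.
\end{equation}

(i): We have $(\diam W)^2\geq\tr\Sigma\geq n\ell^2$ and
$V(W)\leq(2\pi)^n\ell^{n/2}$.

(ii): Let $U$ be the real span of the eigenvectors of $\Sigma$ with
eigenvalue at least $\ell^2/4$. If $\dim U\leq n+1$, then \eqref{e:BL}
gives $\tr\Sigma\leq(5n+3)\ell^2/4$, which contradicts \eqref{e:trace}
since $n\geq 16$. Hence $U\cap\ii U$ is a complex subspace of complex
dimension at least $2$. It contains a unit vector $u$ such that
$\CC u\perp\CC\bar w$, and
\begin{equation}
\label{e:thick}
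(\forall v\in\CC u)\quad\|\Sigma^{-1/2}v\|\leq 2\|v\|/\ell.
\end{equation}
Set $r=1/54$ and
$F=\{\bar w\pm r\ell u,\;\bar w\pm\ii r\ell u\}$. Under $\PP$, the
vector $\zeta=\Sigma^{-1/2}(w-\bar w)$ has an isotropic log-concave
density. Thus \eqref{e:thick} and (F2) show that $F\subset W$.

Let $a=\bar w+b$ maximize $f$ over $F$. Each of the vectors
$(1\pm\ii)b$ is the difference between $a$ and another point of $F$.
Let $v$ be the one whose sign is that of $\im\beta$. Since
$v\perp\beta\bar w$ and $\sigma\leq 1/16$,
\begin{equation}
\label{e:v}
f(v)\geq 0\quad\text{and}\quad
\scal{\beta a}{v}=\scal{\beta b}{v}
=\big(\sqrt{1-\sigma^2}-\sigma\big)\|b\|^2\geq r^2\ell^2/2.
\end{equation}
We pass to the variable $\zeta$ by setting
\[
\hat a=\Sigma^{-1/2}b,\quad\hat v=\Sigma^{-1/2}v,\quad
\hat f=f\circ\Sigma^{1/2},\quad
\varphi=\ell^{-2}\scal{\Sigma^{1/2}(\beta a)}{\cdot\,}.
\]
By \eqref{e:thick} and \eqref{e:v}, we have $\|\hat a\|\leq 2r$,
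$\|\hat v\|\leq 3r$, $\hat f(\hat v)\geq 0$, and
$\varphi(\hat v)\geq r^2/2$. By \eqref{e:BL} and \eqref{e:trace},
$\|\varphi\|\leq 1+\|a-c\|/\ell\leq 3$. Let $\Pi$ be a real plane
through $0$ that contains the gradients of $\hat f$ and $\varphi$, let
$z$ be the projection of $\hat a+\hat v$ onto $\Pi$, and set
\[
T=\menge{z+z'}{z'\in\Pi,\;\|z'\|\leq r^2/12,\;\hat f(z')\geq 0}.
\]
This set has area at least $\pi r^4/288$ and lies within distance
$6r=1/9$ of the origin. By (F2), the projection of $\zeta$ onto $\Pi$
belongs to $T$ with probability at least $2\kappa$, where
$\kappa=2^{-17}\pi r^4/288$. On this event,
$\hat f(\zeta-\hat a)\geq 0$ and $\varphi(\zeta-\hat a)\geq r^2/4$,
which means that
\[
f(w)\geq f(a)\quad\text{and}\quad
\scal{\beta a}{w-a}\geq r^2\ell^2/4.
\]
On the other hand, $\EE\|w-a\|^2=\tr\Sigma+r^2\ell^2\leq 3n\ell^2$.
With $\sigma_0=\kappa r^2/12$, Markov's inequality gives
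\[
\PP\big(\sigma\|w-a\|^2>r^2\ell^2/4\big)
\leq 12n\sigma/r^2\leq\kappa.
\]
Hence $\PP(W')\geq\kappa$. In particular, the compact convex set $W'$
has nonempty interior. Using the same parameters $(c,\tau,\ell)$ in
the definition of $V(W')$, we obtain $V(W')\geq\kappa V(W)$.
\end{proof}

It remains to realize the two cuts in \eqref{e:W'} by periodic
projections.

\begin{theorem}
\label{t:lower}
There are absolute constants $c_1,c_2>0$ such that, if $m\geq 3$,
$d\geq 2$, and $\nu=\min\{m,d\}$, then
$e_k\geq c_1\nu^{-1}\exp(-c_2k/\nu)$ for every $k\geq 1$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:plane} covers any bounded range of $\nu$, so we may
assume that $\nu$ exceeds a suitable absolute constant. Set
$\omega=\exp(2\pi\ii/\nu)$ and $\mu=1+(\omega-1)/\nu$. Then
$|\mu|\leq 1$ and $\nu\log\mu=\omega-1+O(\nu^{-3})$, whence
\[
1-\mu^\nu=-\frac{2\pi\ii}{\nu}+\frac{4\pi^2}{\nu^2}+O(\nu^{-3}).
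\]
Put $\alpha=(1-\mu^\nu)/|1-\mu^\nu|$, $\sigma=\re\alpha$,
$\beta=\alpha-2\sigma=-\overline\alpha$, and
$n=\lfloor\sigma_0\nu/7\rfloor$. For large $\nu$,
\[
0<\sigma\leq 7/\nu\leq\sigma_0/n,\qquad
\re(1-\mu^\nu)\geq\nu^{-2},\qquad
n\geq\max\{16,\sigma_0\nu/14\}.
\]
Thus Lemma~\ref{l:3} applies. As $4n\leq d$, we may regard $E\times E$
as a subspace of $\HH$. Define linear isometries
$J_j\colon E\to E\times E$ by
\[
J_jz=\big(\sqrt{1-1/\nu}\;z,\;\sqrt{1/\nu}\;\omega^{j-1}z\big)
\quad\text{if }1\leq j\leq\nu,\qquad J_j=J_1\quad\text{if }j>\nu.
\]
Then $J_j^*J_{j+1}=\mu\operatorname{Id}$ for $1\leq j\leq\nu$. Let $D$
be the product of the images of the closed unit ball of $E$ under
$J_1,\ldots,J_m$. Define a linear map $\Lambda\colon E\to\HH^m$ by
\[
(\Lambda z)_j=J_j(\mu^{\nu+1-j}z)\quad\text{if }2\leq j\leq\nu,
\qquad(\Lambda z)_j=J_1z\quad\text{otherwise}.
\]
If $\|z\|\leq 1$, then $\Lambda z\in D$. Moreover, for every $z\in E$,
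the tuple $y=\Lambda z$ satisfies
\begin{equation}
\label{e:normal}
J_1^*(y_1-y_2)=(1-\mu^\nu)z\quad\text{and}\quad
J_j^*(y_j-y_{j+1})=0\quad(2\leq j\leq m).
\end{equation}
It follows that
\begin{equation}
\label{e:gapz}
\|L\Lambda z\|^2=2\scal{L\Lambda z}{\Lambda z}
=2\re(1-\mu^\nu)\|z\|^2\geq\|z\|^2/\nu^2.
\end{equation}

We parametrize the candidates through an inversion. Let $W_0\subset E$
be a closed ball of radius $1$ whose center $c_0$ has norm $2$. For
$w\in W_0$, set $y(w)=\Lambda(w/\|w\|^2)\in D$. Let $x\in D$ and write
$x_1=J_1\xi$. By \eqref{e:normal}, $x\in\KK(\Lambda z)$ if and only if
$\scal{\alpha z}{\xi}\geq\sigma\|z\|^2$. Hence, for $a,w\in W_0$,
\begin{align}
\label{e:in}
x\in\KK(y(w))\quad&\Leftrightarrow\quad
\scal{\alpha w}{\xi}\geq\sigma,\\
\label{e:out}
y(w)\in\KK(y(a))\quad&\Leftrightarrow\quad
\scal{\alpha a}{w}\geq\sigma\|w\|^2\quad\Leftrightarrow\quad
\scal{\beta a}{w-a}\geq\sigma\|w-a\|^2.
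\end{align}
Let $\YY_l$ consist of the sets $y(W)$, where $W\subset W_0$ is a
convex body with $V(W)\geq\kappa^lV(W_0)$. Given such a body, take $F$
from Lemma~\ref{l:3}(ii), and suppose that $x\in D$ belongs to
$\KK(y(a'))$ for some $a'\in F$. Set
$f\colon w\mapsto\scal{\alpha w}{\xi}$, let $a$ maximize $f$ over $F$,
and define $W'$ by \eqref{e:W'}. Then $f(a)\geq f(a')\geq\sigma$. By
\eqref{e:in} and \eqref{e:out}, the point $y(a)$ and the set
$Z=y(W')\in\YY_{l+1}$ satisfy \eqref{e:step}. The hypothesis of
Lemma~\ref{l:1} is thus fulfilled.

To estimate $V(W_0)$, take $c=c_0$, $\tau=\scal{\beta c_0}{c_0}$, and
$\ell=\ell_0=(8n)^{-1/2}$ in \eqref{e:V}. The integrand is a Gaussian
function centered at $c_0$, and its integral over $E$ is
\[
(2\pi)^n\ell_0^{2n}(1+4/\ell_0^2)^{-1/2}
\geq(2\pi)^n\ell_0^{2n+1}/3.
\]
Since $2n\ell_0^2=1/4$, Markov's inequality shows that $W_0$ carries
at least three quarters of this integral. Therefore
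$V(W_0)\geq(2\pi)^n\ell_0^{n/2+1}/4$. If $V(W)\geq\kappa^kV(W_0)$,
Lemma~\ref{l:3}(i) now gives
\[
\diam W\geq\sqrt n\,\ell_0\,(\ell_0/4)^{2/n}\kappa^{2k/n}
\geq\kappa^{2k/n}/6,
\]
because $4\sqrt{8n}\leq 2^{n/2}$ for $n\geq 16$. The inversion sends
$w,w'\in W_0$ to points at distance
$\|w-w'\|/(\|w\|\,\|w'\|)\geq\|w-w'\|/9$. In view of \eqref{e:gapz}
and Lemma~\ref{l:1}, we conclude that
\[
e_k\geq\frac{\kappa^{2k/n}}{108\,\nu}
\geq\frac{1}{108\,\nu}
\exp\Big(-\frac{28\log(1/\kappa)}{\sigma_0}\cdot\frac k\nu\Big).
\qedhere
\]
\end{proof}

\section{Projection algorithms of optimal order}
\label{sec:4}

The order of the exponent in Theorem~\ref{t:lower} is reached by two
simple schemes. The first is a projection-contraction method in the
sense of \cite{He,ST}, applied to a strongly monotone problem for the
gap vector that is closely related to the one in \cite{ABRW}. The
second is the center of gravity method (see \cite{NY}); cutting planes
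were used for fixed point problems in \cite{HKS}. It relies on
Gr\"unbaum's theorem \cite{Gru}: a half-space whose boundary passes
through the centroid of a convex body contains at most a fraction
$1-1/\mathrm e$ of its volume.

\begin{theorem}
\label{t:upper}
Let $m\geq 3$ and $k\geq 1$. There exist $k$-step schemes, all of
whose criteria are convex quadratic functions, with error at most
\begin{enumerate}
\item $2\sqrt m\,\exp(-2k/m)$;
\item $7\exp(-k/(5d))$, if $d$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be a family, let $y$ be one of its cycles, and set $g=Ly$.

(i): The range of $L$ is $G=\menge{x\in\HH^m}{\sum_jx_j=0}$, on which
$L^*$ is invertible. Put $A=2(L^*|_G)^{-1}$. The discrete Fourier
transform diagonalizes $A$, with eigenvalues $1-\ii\cot(\pi j/m)$ for
$1\leq j<m$. Hence $A=\operatorname{Id}+S$, where $S^*=-S$ and
$\|S\|=\cot(\pi/m)$. By \eqref{e:cyc},
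\begin{equation}
\label{e:vi}
(\forall x\in C)\quad\scal{Ag}{Lx-g}=2\scal{g}{x-y}\geq 0.
\end{equation}
Set $s=\sin(\pi/m)$ and $g^0=0$. Given $g^l\in G$, let $x$ minimize
$\|L\cdot{}-g^l+sAg^l\|^2$ over $C$, and set
\[
p=g^l-Lx,\qquad q=p+sA^*p,\qquad g^{l+1}=g^l-\frac{q}{1+s}.
\]
Write $z=g^l-g$. Since $Lx$ is the projection of $g^l-sAg^l$ onto
$L(C)$, we have $\scal{p-sAg^l}{p-z}\leq 0$. Together with
\eqref{e:vi}, this gives $\scal{p-sAz}{p-z}\leq 0$, that is,
$\scal{z}{q}\geq\|p\|^2+s\|z\|^2$. Furthermore,
$\|q\|^2=(1+s)^2\|p\|^2+s^2\|Sp\|^2\leq 2(1+s)\|p\|^2$. Therefore
\[
\|g^{l+1}-g\|^2
=\|z\|^2-\frac{2\scal{z}{q}}{1+s}+\frac{\|q\|^2}{(1+s)^2}
\leq\frac{1-s}{1+s}\|z\|^2\leq\exp(-2s)\|z\|^2.
\]
As $s\geq 2/m$ and $\|g\|\leq 2\sqrt m$, the estimate $g^k$ has the
stated error.

(ii): For $u\in\HH$ with $\|u\|\leq 2$ and for $\eta>0$, let $x$
minimize $\sum_{j=1}^m\eta^{m-j}\|x_j-x_{j+1}\|^2$ over $C$, where
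$x_{m+1}$ now stands for $u$. Minimality in each variable gives
$x_1=P_1x_2$ and $x_j=P_j((x_{j+1}+\eta x_{j-1})/(1+\eta))$ for
$j\geq 2$. Hence $\|x_j-u_j\|\leq 3m\eta$, where $u_{m+1}=u$ and
$u_j=P_ju_{j+1}$. Since projectors are firmly nonexpansive,
\[
\sum_{j=1}^m\|u_j-u_{j+1}-g_j\|^2
\leq\|u-y_1\|^2-\|u_1-y_1\|^2
=2\scal{u-u_1}{u-y_1}-\|u-u_1\|^2.
\]
Given $\delta>0$, we can thus fix $\eta$, independently of $C$ and
$u$, so that
\begin{equation}
\label{e:sweep}
\sum_{j=1}^m\|x_j-x_{j+1}-g_j\|^2+\|u-x_1\|^2
\leq 2\scal{u-x_1}{u-y_1}+\delta.
\end{equation}
Start from the closed ball of center $0$ and radius $2$. At each step,
let $u$ be the centroid of the current body and compute $x$. If
$\|u-x_1\|^2<2\delta$, stop. Otherwise, intersect the body with
$\menge{v\in\HH}{\scal{u-x_1}{u-v}\geq 0}$. Let $r\leq 3$ be the
smallest value of $\|u-x_1\|$ found in at most $k$ steps, and output
the corresponding vector $(x_j-x_{j+1})_{1\leq j\leq m}$. If the
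scheme has not stopped, \eqref{e:sweep} shows that all the bodies
contain the ball of center $y_1$ and radius $r/4$, so that
$(r/8)^d\leq(1-1/\mathrm e)^k$. In either case, by \eqref{e:sweep},
the squared error is at most
\[
6r+\delta\leq 48(1-1/\mathrm e)^{k/d}+6\sqrt{2\delta}+\delta.
\]
For small $\delta$, this is less than $49\exp(-2k/(5d))$.
\end{proof}

Theorems~\ref{t:lower} and \ref{t:upper} establish \eqref{e:main},
which we can restate as a count of minimizations.

\begin{corollary}
There are absolute constants $c_3,c_4,c_5>0$ such that the following
holds. Let $m\geq 3$, $d\geq 2$, $\nu=\min\{m,d\}$, and
$0<\varepsilon\leq c_3/\nu^2$. Then the least $k$ for which some
$k$-step scheme has error at most $\varepsilon$ satisfies
\[
c_4\,\nu\log(1/\varepsilon)\leq k\leq c_5\,\nu\log(1/\varepsilon).
\]
The same is true if only convex quadratic criteria are allowed.
\end{corollary}

\begin{proof}
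We may assume that $c_1\leq 1/7$. With $c_3=c_1^2$, we have
$c_1/\nu\geq\sqrt\varepsilon$ and $7\sqrt\nu\leq 1/\varepsilon$.
Theorem~\ref{t:lower} then gives
$k\geq\nu\log(1/\varepsilon)/(2c_2)$, and Theorem~\ref{t:upper} shows
that $\lceil 10\nu\log(1/\varepsilon)\rceil$ steps suffice.
\end{proof}

\begin{remark}
For $m\geq 3$ and $d\geq 2$, exactness is not restored by letting the
scheme decide from its minimizers when to stop. Indeed, carry out the
construction of Lemma~\ref{l:1} and Theorem~\ref{t:plane} for as long
as the scheme continues. If it stops, its run is shared by families
with different gap vectors. If it does not, the intersection of the
nested families is a family on which it has an infinite run.
\end{remark}

\begin{remark}
The constants $c_1$ and $c_2$ have not been optimized, and those of
Theorem~\ref{t:plane} come from a compactness argument. Our lower
bounds are proved for deterministic schemes, with the worst choice of
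minimizer when there are several. We make no claim about randomized
schemes.
\end{remark}

\end{document}
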